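\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Ecal}{{\mathcal E}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}

\title{Minimax rates for American option pricing\\ from a single training date}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent pricing method learns the conditional expectation operator of a
time-homogeneous model once, from $n$ transitions at the last exercise date, and
reuses it at all $N$ dates. We quantify the cost of this design for an
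at-the-money put with a positive discount rate, written on one driftless asset
with arbitrary local volatility and absorption at zero. For fixed $N\ge3$, the
minimax error of the Bermudan price lies between $n^{-1/(N-1)}$ and
$n^{-1/(N+2)}$, up to logarithmic factors. For the American price, with the best
choice of $N$, it is of exact order $\log\log n/\log n$. The lower bounds apply
to every estimator that uses only these transitions, and come from models with
high volatility and early default. The upper bounds are achieved by an explicit
offline operator, without any smoothness, ellipticity or overlap assumption.
With two assets and a degenerate diffusion matrix, even the exact law of the last
transition does not determine the price.
\end{abstract}

\section{Introduction}
The price of an American option solves a backward recursion that requires a
conditional expectation at every exercise date. Regression Monte Carlo methods
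\citep{Car96,LS01,TVR01} estimate these expectations one date at a time. Each
regression is trained under the law of the state at the date where it is used,
and the convergence theory of \citet{CLP02}, \citet{Egl05} and \citet{Zan09}
measures its error under that same law.

In a time-homogeneous model, all of these expectations come from one operator.
\citet{MSS26} therefore propose to learn the operator once, as a low-rank
conditional mean embedding of the transition between the last two dates. For $N$
exercise dates, they bound the pricing error by $2N$ times the $L^2$ error of the
embedding. Their argument uses the error under the training law as the local
error at every date. However, the law of the state changes over time, and the
last date may reveal little about the states visited earlier.

Previous work excludes this difficulty by assumption. \citet{BP17} require a
bounded transition density with respect to the training measure, and
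\citet{BRS18} require bounded density ratios. Rates for regression and
classification under covariate shift are likewise expressed through an assumed
relation between the training and target laws \citep{KM21,MPW23,Zam26}. The known
lower bounds for optimal stopping concern other obstacles, such as the number of
basis functions \citep{GY04}, the complexity of the exercise region
\citep{Bel11}, or an unknown drift observed along a trajectory \citep{CDS23}. For
scalar diffusions, \citet{GHR04} estimate the coefficients from discrete
transitions under stationarity, smoothness and ellipticity, and \citet{EHJT13}
study which laws can arise at a single fixed time. To our knowledge, no rate is
known for pricing from one training date when overlap is not assumed.

This paper asks how accurate any method trained on the last transition can be.
For one driftless asset, the dynamics themselves supply a substitute for overlap:
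on an interval that is reachable but rarely occupied at the training date,
continuation values are almost affine. This makes uniformly consistent pricing
possible, but only with an exponent of order $1/N$. For the at-the-money put with
a positive discount rate, we prove the following.
\begin{enumerate}
\item Over all driftless local volatility models absorbed at zero, and for fixed
$N\ge3$, the number of last-date transitions needed for accuracy $\varepsilon$
lies between $\varepsilon^{-(N-1)}$ and $\varepsilon^{-(N+2)}$, up to logarithmic
factors. The lower bound persists under the risk-neutral drift of \citet{MSS26}.
\item Over the same class, the minimax error for the American price, optimized
over $N$, is of exact order $\log\log n/\log n$.
\item The loss is caused by the training date and not by the reuse of one
operator. With a random training date and a sample of the first state, a single
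offline operator has error $O(N(N\log n/n)^{1/3})$ over the same class.
\item For $N\ge3$, there are two models for a pair of assets, with smooth bounded
coefficients and a rank-one diffusion matrix, that have the same last transition
and different prices.
\end{enumerate}

Section~\ref{sec:setting} fixes the model and the minimax problem.
Section~\ref{sec:gap} contains the key inequality and the estimator, and
Section~\ref{sec:rates} states the rates. Section~\ref{sec:beyond} treats random
training dates and two assets, and Section~\ref{sec:conclusion} concludes. The
proofs are collected in the appendices.

\section{American option pricing}\label{sec:setting}

\subsection{Optimal stopping in local volatility models}
Let $\Sigma$ be the set of Borel functions $\sigma\colon(0,\infty)\to(0,\infty)$
for which $\sigma^{-2}$ is locally integrable. For $\sigma\in\Sigma$, the equation
\begin{equation}\label{eq:sde}
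\mathrm{d}S_t=\sigma(S_t)\dd W_t,\qquad S_0=1,
\end{equation}
with absorption at zero, has a weak solution that is unique in law
\citep[Section~5.5]{KS91}. We impose no uniform bound and no regularity on
$\sigma$. The process $S$ is a nonnegative local martingale and can be read as a
futures price. We denote the pricing measure by $\Q$, with a subscript for other
starting points, and the hitting time of $y$ by $\tau_y$.

Fix a discount rate $r>0$, a strike $K>0$ and the maturity $1$. The exercise
dates are $t_k=k\Delta$ for $k=0,\dots,N$, where $\Delta=1/N$. Let $\mu_k$ be the
law of $S_{t_k}$, and put
\[
Pf(x)=\E_x[f(S_\Delta)],\qquad g_k(x)=e^{-rt_k}(K-x)^+.
\]
The Bermudan price is $V^B=V_0(1)$, where
\[
V_N=g_N,\qquad C_k=PV_{k+1},\qquad V_k=\max\{g_k,C_k\}.
\]
The American price is $V^A=\sup_{\tau\le1}\E[e^{-r\tau}(K-S_\tau)^+]$. The process
$(K-S_t)^+$ is a bounded submartingale. Rounding a stopping time up to the grid
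therefore loses at most a factor $e^{-r\Delta}$, and
\begin{equation}\label{eq:disc}
0\le V^A-V^B\le rK/N.
\end{equation}

Let $\Fcal$ be the set of nonincreasing $1$-Lipschitz functions from $[0,\infty)$
to $[0,K]$. It contains the $g_k$, is closed under maxima, and its members satisfy
$\int(f')^2\dd x\le K$. It is also preserved by $P$, as the coupling of
\citet{Hob98} shows. Indeed, run copies of $S$ from $x<y$ independently until they
meet, and together afterwards. Their difference is a nonnegative local martingale,
so $0\le Pf(x)-Pf(y)\le y-x$.

\subsection{Offline training and minimax error}
As in \citet[Algorithm~2]{MSS26}, the training data are $n$ independent copies
\begin{equation}\label{eq:data}
(x_i,y_i)\quad\text{of}\quad(S_{t_{N-1}},S_{t_N}),\qquad i=1,\dots,n.
\end{equation}
For $K=1$, we define
\[
\Rcal^B(n,N)=\inf_{\hat V}\sup_{\sigma\in\Sigma}\E|\hat V-V^B|,\qquad
\Rcal^A(n)=\inf_{N\ge2}\,\inf_{\hat V}\sup_{\sigma\in\Sigma}\E|\hat V-V^A|,
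\]
where $\hat V$ ranges over all measurable functions of the data \eqref{eq:data}.
In particular, the kernel, the regularization, the rank and the computing time
are unrestricted. Throughout, we abbreviate
\[
t_*=t_{N-1},\qquad \mu=\mu_{N-1},\qquad \eta(y)=\Q(\tau_y\le t_*).
\]

\section{Conditional expectations on unobserved intervals}\label{sec:gap}
There are two reasons why an interval may be almost empty at the training date.
The process may never get there, in which case the interval does not affect the
price. Or the process may get there and leave. The next result shows that in the
second case $Pf$ is nearly determined by its values at the endpoints.

\begin{theorem}[Near-affine continuation values]\label{thm:gap}
Let $\sigma\in\Sigma$, $N\ge3$, $q\in(0,1)$ and $\eta_0>0$. Let
$J=(\alpha,\beta)$, with $0\le\alpha<\beta<\infty$, satisfy
\[
\eta\ge\eta_0\ \text{on }J,\qquad \mu(J)\le\eta_0\,q^{N-1}.
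\]
For $f\in\Fcal$, let $L$ be the affine function that agrees with $Pf$ at $\alpha$
and $\beta$. Then
\[
|Pf(x)-L(x)|\le q\sqrt{2Kx},\qquad x\in[\alpha,\beta].
\]
\end{theorem}

The proof is given in Appendix~\ref{app:gap}. It is related to logarithmic
convexity for parabolic equations \citep{AN67} and to observation estimates at one
time \citep{PW10}. Here the constant does not depend on the coefficient. The
reason is that $P$ is symmetric with respect to $\int f'h'\dd x$, the inner
product associated with the kernel $\min\{x,y\}$, for every $\sigma$.

\subsection{An offline operator}\label{sec:est}
Theorem~\ref{thm:gap} suggests averaging neighbouring observations and
interpolating linearly. For a block size $\ell$, we proceed as follows.
\begin{enumerate}
\item Discard the pairs with $x_i=0$. Sort the others by $x_i$ and divide them
into consecutive blocks $B_1,\dots,B_M$ of $\ell$ pairs each, discarding the fewer
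than $\ell$ pairs left over at the top. Let $B_0$ consist of $\ell$ copies of
$(0,0)$.
\item Let $z_j$ be the mean of the inputs $x_i$ in $B_j$, and let $\hat Pf(z_j)$
be the mean of the values $f(y_i)$ in $B_j$. Extend $\hat Pf$ linearly between
consecutive nodes $z_j$, and as a constant beyond $z_M$.
\item Set $\hat V_N=g_N$ and $\hat V_k=\max\{g_k,\hat P\hat V_{k+1}\}$, and return
$\hat V_0(1)$.
\end{enumerate}
The positive inputs are almost surely distinct, so $0=z_0<z_1<\dots<z_M$. Like a
conditional mean embedding, $\hat P$ is linear in the values of $f$ at the
training outputs, and it depends neither on the payoff nor on the date. Its
weights are nonnegative and sum to one, so it is an averager in the sense of
\citet{Gor95} and does not increase the supremum norm.

\section{Convergence rates for last-date training}\label{sec:rates}

\subsection{Bermudan options}
\begin{theorem}[Upper bound]\label{thm:upper}
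Let $N\ge3$, $n\ge2$, $q=(16\log n/n)^{1/(N+2)}$ and
$\ell=\lceil q^{-2}\log n\rceil$. For every $\sigma\in\Sigma$ and $K>0$,
\[
\E|\hat V_0(1)-V^B|\le(6+5K)\,N\Big(\frac{16\log n}{n}\Big)^{1/(N+2)}.
\]
\end{theorem}

This bound has the shape proposed by \citet{MSS26}, namely $N$ times a one-step
error. The one-step error, however, has an exponent of order $1/N$. No estimator
can avoid this.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c>0$, depending only on $r$, such that for all $N\ge2$ and
$n\ge1$,
\[
\Rcal^B(n,N)\ge\frac cN\Big(1+\frac{\log n}{N}\Big)^{-3/2}n^{-1/(N-1)}.
\]
The same bound holds if a drift $\varrho S_t\dd t$, with fixed
$\varrho\in[0,r]$, is added to \eqref{eq:sde}.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. For fixed
$N\ge3$, the two theorems show that the least $n$ with
$\Rcal^B(n,N)\le\varepsilon$ satisfies
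\[
\varepsilon^{-(N-1)+o(1)}\le n\le\varepsilon^{-(N+2)-o(1)},\qquad
\varepsilon\to0.
\]

The algorithm of \citet{MSS26} ends with an average over simulated states at
$t_1$, which are not part of \eqref{eq:data}. The obstruction is already present
in the continuation value that enters this average.

\begin{proposition}[Continuation value at the first date]\label{prop:first}
Fix $N\ge3$ and $K=1$. As $n\to\infty$,
\[
\inf_{\hat C}\sup_{\sigma\in\Sigma}\E\int|\hat C-C_1|\dd\mu_1
\ge n^{-2/(N-1)-o(1)},
\]
where $\hat C$ ranges over all functions constructed from the data
\eqref{eq:data}.
\end{proposition}

\begin{remark}[The hard models]
The lower bounds use displaced lognormal models with high volatility, in which all
but a fraction $O(1/n)$ of the paths default before $t_*$. For any bounded output
kernel $k$, the constant embedding $x\mapsto k(0,\cdot)$ then has error
$O(n^{-1/2})$ in $L^2(\mu)$. Hence an error bound under the training law cannot be
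carried over to the earlier dates with a model-independent constant, as is done in
\citet[Section~5]{MSS26}. This does not contradict their bounds for the embedding
itself, and it says nothing about their Heston experiments.
\end{remark}

\subsection{American options}
For the American price, the time step is a design parameter. A finer grid reduces
the error \eqref{eq:disc}, but it also reduces the exponent in
Theorem~\ref{thm:upper}. Balancing the two effects is optimal up to a constant
factor.

\begin{theorem}[Minimax rate for the American put]\label{thm:american}
We have
\[
\frac r{16}\le\liminf_{n\to\infty}\frac{\log n}{\log\log n}\,\Rcal^A(n)
\le\limsup_{n\to\infty}\frac{\log n}{\log\log n}\,\Rcal^A(n)\le2r.
\]
The upper bound is achieved by $\hat V_0(1)$ with
$N=\lfloor\log n/(2\log\log n)\rfloor$. The lower bound holds even if $n$ paths
are observed on all of $[1/2,1]$, and also with the drift of
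Theorem~\ref{thm:lower}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Random training dates and two assets}\label{sec:beyond}
The exponent no longer depends on $N$ if the training pairs are spread over the
dates. One operator still suffices.

\begin{proposition}[Random training date]\label{prop:random}
Let $N\ge2$ and $n\ge2$. Draw $n$ independent pairs $(S_{t_k},S_{t_{k+1}})$, each
with its own date $k$ uniform on $\{1,\dots,N-1\}$. Construct $\hat V_1$ as in
Section~\ref{sec:est}, with $\ell=\lceil(n/N)^{2/3}(\log n)^{1/3}\rceil$. Let
$\hat V$ be the maximum of $g_0(1)$ and the average of $\hat V_1$ over $n$ further
independent draws from $\mu_1$. Then, for an absolute constant $C$ and every
$\sigma\in\Sigma$,
\[
\E|\hat V-V^B|\le CKN\Big(\frac{N\log n}{n}\Big)^{1/3}.
\]
\end{proposition}

The proof is at the end of Appendix~\ref{app:upper}. With two assets, last-date
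training can fail altogether, because the state can record the time.

\begin{proposition}[Two assets]\label{prop:two}
Let $N\ge3$. There are two time-homogeneous driftless diffusions in
$(0,\infty)^2$, with the same starting point, smooth bounded coefficients and a
rank-one diffusion matrix, whose paths on $[t_{N-1},1]$ have the same law, and for
which the at-the-money put on the first asset has different Bermudan prices and
different American prices.
\end{proposition}

The proof, in Appendix~\ref{app:two}, uses the well-known planar martingale with a
deterministic radius, which also appears in the study of relative arbitrage
\citep{FKR18,LR21}.

\section{Conclusion}\label{sec:conclusion}
For one driftless asset, the last transition determines the put price uniformly
over all local volatilities. In the worst case, the required sample size is
exponential in the number of exercise dates, and the American price can be
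recovered only at the rate $\log\log n/\log n$. A random training date removes
this loss and keeps the separation into an offline and an online phase.

Two questions remain open. We have not closed the gap between $N-1$ and $N+2$ in
the Bermudan exponent. Moreover, our upper bounds use the absence of drift, so
with a drift we have only the lower bounds.

\appendix

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
We use the following classical facts on scalar diffusions \citep{IM65,FOT11}. Let
$m(\mathrm{d}x)=2\sigma(x)^{-2}\dd x$ be the speed measure.
\begin{itemize}
\item[(D1)] The process killed at zero has a jointly continuous, symmetric
transition density $p_t(x,y)$ with respect to $m$. By the Chapman--Kolmogorov
equation, $p_t(x,y)^2\le p_t(x,x)p_t(y,y)$, and $p_t(y,y)$ is nonincreasing in
$t$.
\item[(D2)] For distinct $x,y>0$, the law of $\tau_y$ under $\Q_x$ has no finite
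atom, and $p_t(x,y)=\E_x[p_{t-\tau_y}(y,y);\,\tau_y<t]$.
\item[(D3)] On $L^2(m)$, the killed semigroup is $e^{-tA}$ for a nonnegative
self-adjoint operator $A$ with form $\Ecal(f,h)=\int f'h'\dd x$. The form domain
consists of locally absolutely continuous functions and contains all Lipschitz
functions with compact support in $(0,\infty)$.
\end{itemize}
On functions that vanish at zero, $P$ coincides with $e^{-\Delta A}$.

\begin{proof}
Assume first that $\alpha>0$, and fix $x\in J$. Let $\psi$ vanish outside $J$, be
affine on $[\alpha,x]$ and on $[x,\beta]$, and satisfy
$\psi(x)=(x-\alpha)(\beta-x)/(\beta-\alpha)$. For every locally absolutely
continuous $\varphi$,
\begin{equation}\label{eq:tent}
\Ecal(\varphi,\psi)=\varphi(x)-\frac{\beta-x}{\beta-\alpha}\varphi(\alpha)
-\frac{x-\alpha}{\beta-\alpha}\varphi(\beta),
\qquad\Ecal(\psi,\psi)=\psi(x)\le x.
\end{equation}
By (D1) and (D2), $p_{t_*}(1,y)\ge\eta(y)p_{t_*}(y,y)$. Therefore
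\[
\int_Jp_{t_*}(y,y)\,m(\mathrm{d}y)\le\mu(J)/\eta_0\le q^{N-1}.
\]
Together with (D1) and the Cauchy--Schwarz inequality, this gives
\[
\langle\psi,e^{-t_*A}\psi\rangle_{L^2(m)}
\le\Big(\int_J\psi(y)\,p_{t_*}(y,y)^{1/2}\,m(\mathrm{d}y)\Big)^2
\le q^{N-1}\|\psi\|_{L^2(m)}^2.
\]
Let $\nu$ be the spectral measure of $\psi$ with respect to $A$, and define
$\Lambda>0$ by $e^{-\Lambda\Delta}=q$. The last inequality reads
\begin{equation}\label{eq:spec}
\int e^{(\Lambda-\lambda)t_*}\nu(\mathrm{d}\lambda)\le\int\nu(\mathrm{d}\lambda).
\end{equation}
Since $e^z\ge1+z$, it implies
$\Lambda\int\nu(\mathrm{d}\lambda)\le\int\lambda\,\nu(\mathrm{d}\lambda)
=\Ecal(\psi,\psi)$. Next, $t_*\ge2\Delta$ because $N\ge3$. Considering
$\lambda\ge\Lambda$ and $\lambda<\Lambda$ separately, we find
\[
\lambda e^{-2\lambda\Delta}\le
q^2\big(\lambda+\Lambda e^{(\Lambda-\lambda)t_*}\big),\qquad\lambda\ge0.
\]
Integrating against $\nu$ and using \eqref{eq:spec}, we obtain
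\[
\Ecal(P\psi,P\psi)\le2q^2\Ecal(\psi,\psi)\le2q^2x.
\]
For a Lipschitz function $h$ with compact support in $(0,\infty)$, symmetry now
yields
\begin{equation}\label{eq:dual}
|\Ecal(Ph,\psi)|=|\Ecal(h,P\psi)|\le q\sqrt{2x}\,\|h'\|_{L^2(\mathrm{d}x)}.
\end{equation}

For $f\in\Fcal$, take
\[
h_j(y)=\big(f((y-1/j)^+)-f(0)\big)\min\{1,(2-y/j)^+\}.
\]
These functions converge boundedly and pointwise to $f-f(0)$, and
$\|h_j'\|_{L^2(\mathrm{d}x)}\le\sqrt K+K/\sqrt j$. By \eqref{eq:tent}, the
left-hand side of \eqref{eq:dual} involves only three values of $Ph_j$, and it
converges to $|Pf(x)-L(x)|$. This proves the claim for $\alpha>0$. The case
$\alpha=0$ follows by letting $\alpha\downarrow0$, since $Pf\in\Fcal$ is
continuous.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and
Proposition~\ref{prop:random}}\label{app:upper}
Let $\bar P$ be defined like $\hat P$, with $Pf(x_i)$ in place of $f(y_i)$. Let
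$\bar V_k$ solve the backward recursion with $\bar P$. These objects depend on the
data only through the inputs.

The operator $\bar P$ preserves $\Fcal$. To see this, match the sorted inputs of
$B_j$ with those of $B_{j+1}$ and use $Pf\in\Fcal$. This gives
$0\le\bar Pf(z_j)-\bar Pf(z_{j+1})\le z_{j+1}-z_j$. Hence $\bar V_k\in\Fcal$ for
all $k$.

For $j<M$, let the \emph{span} $J_j$ be the smallest closed interval containing
the inputs of $B_j$ and $B_{j+1}$. Let $J_M$ be the closed half-line starting at
the smallest input of $B_M$. The interior of a span contains at most $2\ell$
inputs. We can write
\[
\bar Pf(x)=\int Pf\dd\nu_x
\]
with a probability measure $\nu_x$. For $x\in[z_j,z_{j+1}]$, it is supported on
$J_j$ and has mean $x$. For $x\ge z_M$, it is supported on $J_M$ and has mean
$z_M\le x$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The estimate and the price lie in $[0,K]$, so we may assume $q\le1/4$. Then
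$\ell\ge16\log n$ and $8\ell/n\le q^N$.

\emph{Step 1: the spans have small mass.} The measure $\mu$ has no atoms in
$(0,\infty)$. Divide $(0,\infty)$ into at most $n$ consecutive pieces of mass
$4\ell/n$ and a remainder of smaller mass. By the Chernoff bound, a given piece
contains at most $2\ell$ inputs with probability at most $e^{-\ell/2}$. Every
interval of mass greater than $8\ell/n$ contains a piece. Thus, outside an event
of probability at most $ne^{-\ell/2}$,
\begin{equation}\label{eq:light}
\mu(J_j\setminus\{0\})\le8\ell/n\qquad\text{for all }j.
\end{equation}

\emph{Step 2: the sampling noise.} As $\hat P$ does not increase the supremum
norm,
\[
\|\hat V_k-\bar V_k\|_\infty\le\|\hat V_{k+1}-\bar V_{k+1}\|_\infty
+\max_j|(\hat P-\bar P)\bar V_{k+1}(z_j)|.
\]
Given the inputs, each term in the maximum is the absolute value of a centred
average of $\ell$ independent variables with range $K$. By Hoeffding's lemma, the
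maximum has expectation at most $K\sqrt{\log(2n)/(2\ell)}$. Hence
\begin{equation}\label{eq:noise}
\E\|\hat V_k-\bar V_k\|_\infty\le NK\sqrt{\log n/\ell}
\qquad\text{for all }k.
\end{equation}

\emph{Step 3: the one-step bias.} Fix inputs that satisfy \eqref{eq:light}. In
this step, $S$ denotes a new path. We show that
\begin{equation}\label{eq:bias}
\int|\bar Pf-Pf|\dd\mu_k\le(6+3K)q,\qquad f\in\Fcal,\quad 0\le k\le N-1.
\end{equation}
Write $\varphi=Pf$. The function $\eta$ equals $1$ at $1$, is monotone on either
side of $1$, and satisfies $\eta(y)\le1/y$. It is continuous on $(0,\infty)$,
because $S$ crosses a positive level immediately after hitting it and hitting
times have no atoms. Thus $\{y>0:\eta(y)>q\}$ is a bounded interval $(a,b)$, with
$\eta(b)=q$, and with $\eta(a)=q$ if $a>0$. Almost surely, no input equals $b$. By
\eqref{eq:light}, Theorem~\ref{thm:gap} applies with $\eta_0=q$ to every open
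interval that lies both in $(a,b)$ and in a span.

Let $j_+$ be the least index with $\sup J_j>b$, and put $\alpha=\min J_{j_+}$.
Consecutive spans overlap, so $\alpha<b$. Also $\alpha\ge a$. Otherwise $a>0$, and
$J_{j_+}$ would contain $(a,b)$, which has mass at least $1-2q>q^N$. If $a>0$, let
$j_-$ be the greatest index with $\min J_j<a$. If $a=0$, put $j_-=-1$. In both
cases $j_-<j_+$. We distinguish three ranges of $x$.

(i) Let $x\in[z_j,z_{j+1}]$ with $j_-<j<j_+$. Then $J_j\subset[a,b]$. The measure
$\nu_x$ reproduces affine functions, so Theorem~\ref{thm:gap} and Jensen's
inequality give
\[
|\bar Pf(x)-\varphi(x)|\le2q\sqrt{2Kx}.
\]

(ii) Let $x\ge z_{j_+}$, and put $w(y)=\min\{1,(y-\alpha)^+/(b-\alpha)\}$.
Theorem~\ref{thm:gap} on $(\alpha,b)$, and the trivial bound for $y\ge b$, give
\[
0\le\varphi(\alpha)-\varphi(y)\le q\sqrt{2Ky}+Kw(y),\qquad y\ge\alpha.
\]
The right-hand side is concave and increasing on $[\alpha,\infty)$. The measure
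$\nu_x$ is supported there and has mean at most $x$. Hence
$\varphi(\alpha)-\bar Pf(x)$ obeys the same two bounds as
$\varphi(\alpha)-\varphi(x)$, and
\[
|\bar Pf(x)-\varphi(x)|\le q\sqrt{2Kx}+Kw(x).
\]
To integrate $w$, let $\tau$ be the minimum of $t_*$ and the first time
$t\ge t_k$ with $S_t\notin(\alpha,b)$. Since $w$ is affine on $[\alpha,b]$,
optional stopping gives $\E w(S_{t_k})=\E w(S_\tau)$. Moreover, $w(S_\tau)>0$
implies that $\tau_b\le t_*$ or $S_{t_*}\in(\alpha,b)$. Therefore
\[
\int w\dd\mu_k\le\eta(b)+\mu((\alpha,b))\le2q.
\]

(iii) Let $a>0$ and $x\le z_{j_-+1}$, and put $\beta=\max J_{j_-}$. The measure
$\nu_x$ is supported on $[0,\beta]$ and has mean $x$. Since $\varphi\in\Fcal$,
both $\varphi(x)-\varphi(\beta)$ and $\bar Pf(x)-\varphi(\beta)$ lie in
$[0,\beta-x]$. Thus
\[
|\bar Pf(x)-\varphi(x)|\le(\beta-x)^+.
\]
We have $\Q(S_{t_*}<\beta)\le\eta(a)+q^N\le2q$. Markov's inequality then gives
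$\beta\le1/(1-2q)\le2$. As $(\beta-S_t)^+$ is a submartingale,
\[
\int(\beta-x)^+\mu_k(\mathrm{d}x)\le\E(\beta-S_{t_*})^+\le4q.
\]

Finally, $\E\sqrt{S_{t_k}}\le1$. The three cases together bound the left-hand side
of \eqref{eq:bias} by $(2\sqrt{2K}+2K+4)q\le(6+3K)q$.

\emph{Step 4: the backward recursion.} We have the pointwise inequality
\[
|\bar V_k-V_k|\le P|\bar V_{k+1}-V_{k+1}|+|(\bar P-P)\bar V_{k+1}|.
\]
Integrating against $\mu_k$ and iterating, we obtain
\begin{equation}\label{eq:prop}
\int|\bar V_k-V_k|\dd\mu_k\le
\sum_{j=k}^{N-1}\int|(\bar P-P)\bar V_{j+1}|\dd\mu_j.
\end{equation}
For $k=0$ and under \eqref{eq:light}, this is at most $(6+3K)Nq$ by
\eqref{eq:bias}. The failure of \eqref{eq:light} contributes at most
$Kne^{-\ell/2}\le Kq$ to the expected error, and \eqref{eq:noise} contributes at
most $NKq$. Adding the three terms completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
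Put $\delta=(N\log n/n)^{1/3}$. We may assume $\delta\le1/2$, so that
$\ell\ge4\log n$. Steps 1 and 2 apply with $\mu$ replaced by
$\bar\mu=(N-1)^{-1}\sum_{k=1}^{N-1}\mu_k$.

For $f\in\Fcal$, the error $|\bar Pf-Pf|$ vanishes at zero. On $[z_j,z_{j+1}]$,
and on $[z_M,\infty)$ for $j=M$, it is at most the oscillation of $Pf$ on $J_j$.
These oscillations sum to at most $2K$, because $Pf$ is monotone and $J_j$ is
disjoint from $J_{j+2}$. Since $\mu_k\le N\bar\mu$, the bound \eqref{eq:light}
gives
\[
\int|\bar Pf-Pf|\dd\mu_k\le16KN\ell/n\le32K\delta,\qquad1\le k\le N-1.
\]
Now use \eqref{eq:prop} with $k=1$. The noise \eqref{eq:noise} is at most
$NK\delta$, the failure of \eqref{eq:light} costs at most $K/n$, and the final
average adds at most $K/\sqrt n$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower}, Proposition~\ref{prop:first} and
Theorem~\ref{thm:american}}\label{app:lower}
Here $K=1$. For $\xi,d>0$, consider the model
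\begin{equation}\label{eq:hard}
\mathrm{d}S_t=\varrho S_t\dd t+\xi(S_t+d)\dd W_t,
\end{equation}
absorbed at zero, where $\varrho\in[0,r]$. By It\^o's formula,
$e^{(\xi^2/8-r/2)t}\sqrt{S_t+d}\,\mathbf 1_{\{t<\tau_0\}}$ is a supermartingale.
Hence
\begin{equation}\label{eq:surv}
\Q_x(\tau_0>t)\le\sqrt{1+x/d}\;e^{(r/2-\xi^2/8)t}.
\end{equation}
For $\varrho=0$ and $d=1$, the process $\log(1+S_t)$ is a Brownian motion with
drift, absorbed at zero. Put $s=\xi^2\Delta$. By the reflection principle and
Girsanov's theorem, its density at time $\Delta$, from $u>0$ to $v>0$, is
\begin{equation}\label{eq:dens}
e^{-s/8-(v-u)/2}\,\frac{e^{-(v-u)^2/(2s)}}{\sqrt{2\pi s}}\,
\big(1-e^{-2uv/s}\big).
\end{equation}
Taking $u=\log2$ and integrating over $v\in[u,u+1]$, we obtain an absolute
constant $c_0>0$ such that
\begin{equation}\label{eq:alive}
\Q_1(S_\Delta\ge1)\ge c_0(1+s)^{-3/2}e^{-s/8}.
\end{equation}
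By pathwise comparison, \eqref{eq:alive} also holds for $\varrho>0$ and for larger
starting points.

All three lower bounds use the same two-point argument. Suppose that, in each of
two models, all $n$ paths are absorbed before observation begins with probability
at least $p$. On that event, an estimator returns the same value in both models.
If the prices differ by $D$, one of the two expected errors is at least $pD/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d=1$, and define $\xi$ by $e^{-\xi^2t_*/8}=1/(c_rn)$, where
$c_r=2\sqrt2\,e^{r/2}$. By \eqref{eq:surv}, all $n$ paths are absorbed by $t_*$
with probability at least $1/2$. The same holds for every $\xi'\ge\xi$. Moreover,
\[
e^{-s/8}=(c_rn)^{-1/(N-1)},\qquad s=\frac{8\log(c_rn)}{N-1}.
\]
We have $V_1\le e^{-r\Delta}$ everywhere, and $V_1\le e^{-2r\Delta}$ on
$[1,\infty)$, where $g_1$ vanishes. As $g_0(1)=0$, it follows that
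\[
V^B(\xi)\le e^{-r\Delta}-(e^{-r\Delta}-e^{-2r\Delta})\,\Q_1(S_\Delta\ge1).
\]
In the model $\xi'$, exercise at $t_1$ gives
$V^B(\xi')\ge e^{-r\Delta}\Q_1(\tau_0\le\Delta)$. By \eqref{eq:surv}, this tends
to $e^{-r\Delta}$ as $\xi'\to\infty$. The two-point argument and \eqref{eq:alive}
now give
\[
\Rcal^B(n,N)\ge\frac{c_0}{4}\,(e^{-r\Delta}-e^{-2r\Delta})\,
(1+s)^{-3/2}(c_rn)^{-1/(N-1)}.
\]
Since $e^{-r\Delta}-e^{-2r\Delta}\ge re^{-r}/N$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Take $\varrho=0$, $d=1$ and $\xi$ as above, and put $q_0=e^{-s/8}$. Fix
$\varepsilon>0$ and let $\xi'^2=(1+\varepsilon)\xi^2$. The preceding argument,
applied one date later, shows that uniformly for $x\in[1,2]$,
\[
C_1^{\xi}(x)\le e^{-2r\Delta}-q_0^{1+o(1)},\qquad
C_1^{\xi'}(x)\ge e^{-2r\Delta}-O(q_0^{1+\varepsilon}).
\]
The two continuation values therefore differ by at least $q_0^{1+o(1)}$ on
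$[1,2]$. By \eqref{eq:dens}, in both models $\mu_1$ has density at least
$q_0^{1+\varepsilon+o(1)}$ there. If all paths are absorbed by $t_*$, then
$\hat C$ is the same function in both models. One of the two expected errors is
thus at least $q_0^{2+\varepsilon+o(1)}$. Since $\varepsilon$ is arbitrary, the
claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:american}]
For the stated $N$, the number $q$ in Theorem~\ref{thm:upper} is
$O((\log n)^{-2})$. By that theorem and \eqref{eq:disc},
\[
\Rcal^A(n)\le\frac rN+11Nq=(2r+o(1))\frac{\log\log n}{\log n}.
\]

For the lower bound, let $\xi^2=16\log(n\log n)$, and let $d>0$ solve
$d(d+1)=2r/\xi^2$. Then $d\sim r/(8\log n)$. By \eqref{eq:surv},
$\Q_1(\tau_0>1/2)=o(1/n)$, so all $n$ paths are absorbed by time $1/2$ with
probability $1-o(1)$.

The function $u(x)=(1+x/d)^{-d}$ is positive, convex and decreasing, with $u(0)=1$
and $u'(0)=-1$. It therefore dominates $(1-x)^+$. It also satisfies
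\[
\tfrac12\xi^2(x+d)^2u''(x)+\varrho xu'(x)\le ru(x).
\]
Hence $e^{-rt}u(S_t)$ is a bounded supermartingale in the model \eqref{eq:hard},
and
\[
V^A\le u(1)=1-(1+o(1))\,d\log(1/d)
=1-\Big(\frac r8+o(1)\Big)\frac{\log\log n}{\log n}.
\]
As the second model, take displacement $1$ and volatility $\xi'\to\infty$. By
\eqref{eq:surv}, $\tau_0\to0$ in probability, so its American price tends to $1$.
The two-point argument gives the constant $r/16$ for every estimator that observes
the paths on $[1/2,1]$. This includes the data \eqref{eq:data} for every $N\ge2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
\begin{proof}
Write $(y_1,y_2)^\perp=(-y_2,y_1)$, and let
\[
\mathrm{d}Y_s=|Y_s|^{-1}Y_s^\perp\dd W_s,\qquad Y_0=(0,1).
\]
It\^o's formula gives $|Y_s|^2=1+s$. Let $\theta$ be a smooth bijection of $[0,1]$
with $\theta'>0$, and put $X_t=Y_{\theta(t)}$. Then $t=\theta^{-1}(|X_t|^2-1)$.
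Thus, for a Brownian motion $W'$, the process $X$ solves the time-homogeneous
equation
\[
\mathrm{d}X_t=\sqrt{\theta'\big(\theta^{-1}(|X_t|^2-1)\big)}\;
|X_t|^{-1}X_t^\perp\dd W'_t.
\]
The coefficient extends from the annulus $1\le|x|^2\le2$ to a smooth compactly
supported function. The assets $S_t=(1,1)+X_t/2$ are positive bounded
martingales, and the at-the-money put on the first one pays $(-X^1_t)^+/2$. The
function $\pi(s)=\E(-Y^1_s)^+/2$ is continuous and nondecreasing, with $\pi(0)=0$
and $\pi(1)>0$.

Since $t_1<t_{N-1}$, for small $\varepsilon>0$ we can choose time changes
$\theta_+$ and $\theta_-$ that agree on $[t_{N-1},1]$ and satisfy
\[
\theta_+(t_1)\ge1-\varepsilon,\qquad
\theta_-(t_{N-1}-\varepsilon)\le\varepsilon.
\]
The two models have the same law on $[t_{N-1},1]$. Under $\theta_+$, exercise at
$t_1$ shows that both prices are at least $e^{-rt_1}\pi(1-\varepsilon)$. Under
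$\theta_-$, split a stopping time according to whether it exceeds
$t_{N-1}-\varepsilon$. The undiscounted payoff is a nonnegative submartingale, so
both prices are at most
$\pi(\varepsilon)+e^{-r(t_{N-1}-\varepsilon)}\pi(1)$. As $\varepsilon\to0$, the
difference of these bounds tends to
$(e^{-rt_1}-e^{-rt_{N-1}})\pi(1)>0$.
\end{proof}

\end{document}
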